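# A Large Deviation Formula for the Privacy Ratio of a Shuffled Collection

Claude

*Autonomous unpublished manuscript*

## 1 Differential privacy at a collection

Let $\mathcal D$ be a finite set of **records** and $\mathcal Y$ a finite set of **reports**. A user holding $x\in\mathcal D$ sends a random report with law $P_x$. We assume that $p_{\min}:=\min_{x,y}P_x(y)>0$. The main example is bit vector randomization, where $\mathcal D\subset\mathcal Y=\{0,1\}^L$ and each bit is flipped independently with probability $q=1-p\in(0,1/2)$.

Fix a **background collection** $\mathbf x=(x_1,\dots,x_n)$. Write $P_i=P_{x_i}$, and let $Y_i\sim P_i$ be independent. One further user, the **target**, holds $x$ and sends $K$ independent reports with law $P_x$. Usually $K=1$. Shuffling leaves only the number of times each report occurs, and we denote this vector of counts by $A(x)$.

**Definition.** The query $A$ is **$(\epsilon,\delta)$-private at $\mathbf x$** for the pair $(x,x')$ if
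$$\mathsf P[A(x)\in S]\le e^{\epsilon}\,\mathsf P[A(x')\in S]+\delta$$
for every set $S$ of count vectors. The **privacy ratio** is $\pi(s)=\mathsf P[A(x)=s]/\mathsf P[A(x')=s]$.

Zhilyaev and Zeber [18] observed that for bit vectors the maximum of $\pi$ is exponential in $L$ and does not improve with $n$. They proposed to discard the most unlikely outputs, and to study how the remaining values of $\pi$ depend on the collection. They obtained partial results for $L=1$. In general $\pi$ is a ratio of two permanents.

We determine the tail of $\pi$ by an explicit variational formula, up to factors $1+o(1)$ in both $\epsilon$ and $\log(1/\delta)$. The collection is arbitrary and $\epsilon$ need not be small. The formula requires $\log(1/\delta)$ to exceed a polynomial in $\log(n/p_{\min})$ times an exponential in the largest privacy loss that it predicts. For bit vectors with fixed $q$, the first factor is polynomial in $L+\log n$. We also show that the exponential factor cannot be removed. The range $\delta=1/\mathrm{poly}(n)$ is not covered.

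## 2 Tilts and their cost

Write $Pw=\sum_yP(y)w(y)$, and let $D(\cdot\|\cdot)$ be relative entropy.

**Definition.** A **tilt** is a function $w:\mathcal Y\to(0,\infty)$. It turns a law $P$ into $P^w=wP/Pw$. Its **cost** is
$$\operatorname{cost}(w)=\sum_{i=1}^nD(P_i^w\,\|\,P_i).$$
The **tilt profile** of the collection is
$$\epsilon_{x,x'}(t)=\sup\Big\{\log\frac{P_xw}{P_{x'}w}:\ \operatorname{cost}(w)\le t\Big\},\qquad \bar\epsilon(t)=\max_{x,x'\in\mathcal D}\epsilon_{x,x'}(t).$$

Note that $0\le\epsilon_{x,x'}(t)\le\log(1/p_{\min})$. Throughout, $\Lambda$ is any number with $\Lambda\ge2+\log(n/p_{\min})$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $0<\gamma<1$ and $t\ge C\max\{(\Lambda/\gamma)^8,\,K\Lambda/\gamma\}$, and put $\epsilon=K\epsilon_{x,x'}(t)$.*

*(a) If $t\ge C(\Lambda/\gamma)^8e^{12\bar\epsilon(t)}$, then for every set $S$,*
$$\mathsf P[A(x)\in S]\le e^{(1+\gamma)\epsilon}\,\mathsf P[A(x')\in S]+e^{-(1-\gamma)t}.$$

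*(b) If $\epsilon_{x,x'}(t)\ge e^{-\Lambda}$, then there is a halfspace $S$ with*
$$\mathsf P[A(x)\in S]\ge e^{(1-\gamma)\epsilon}\,\mathsf P[A(x')\in S]+e^{-(1+\gamma)t}.$$

Part (b) is proved in Section 3, and part (a) in Sections 4 and 5. Together they locate the tail of the privacy ratio.

**Corollary 2.1.** *Under the hypotheses of both parts,*
$$\mathsf P\big[\log\pi(A(x))>(1+2\gamma)\epsilon\big]\le e^{-(1-2\gamma)t},\qquad \mathsf P\big[\log\pi(A(x))>(1-\gamma)\epsilon\big]\ge e^{-(1+\gamma)t}.$$

*Proof.* Apply (a) to $S=\{\log\pi>(1+2\gamma)\epsilon\}$. This gives $(1-e^{-\gamma\epsilon})\mathsf P[A(x)\in S]\le e^{-(1-\gamma)t}$, and $1-e^{-\gamma\epsilon}\ge\gamma e^{-\Lambda}/2\ge e^{-\gamma t}$. The second bound follows from (b), since only outputs with $\log\pi>(1-\gamma)\epsilon$ contribute positively to the difference there. $\square$

**Remark.** Privacy amplification by shuffling was established in [4, 8]. The blanket and clone bounds [2, 9] hold for all collections at once, and rely on a component shared by all the laws $P_x$. Takagi and Liew [16] give asymptotic upper and lower bounds for a fixed randomizer and $\epsilon=O(\sqrt{\log n/n})$. Han and Niles-Weed [10] bound the total variation distance, with a factor exponential in the $\chi^2$ capacity of the randomizer.

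The closest result for a given collection is due to Shvets [14]. It treats two records, a fixed alphabet and $\epsilon$ of order $n^{-1/2}$, and its Fisher constant corresponds to the quadratic approximation of our cost at $w\equiv1$. Theorem 2.1 keeps the full nonlinear cost and is uniform over alphabets. By comparison, the method of types loses a factor $(n+1)^{|\mathcal Y|}$, so for bit vectors it needs $t\gg2^L\log n$.

## 3 The halfspace test

The lower bound is a change of measure. Let $\varphi(z)=z\log z-z+1$, so that $D(\mu\|P)=P\varphi(\mu/P)$.

*Proof of Theorem 2.1(b).* Choose $w$ with $\operatorname{cost}(w)\le t$, $P_xw=1$ and $P_{x'}w\le\exp(-(1-\gamma/2)\epsilon_{x,x'}(t))$. Then $w\le e^\Lambda$. Put $X=\prod_iw(Y_i)/P_iw$ and $\lambda=\gamma/(8\Lambda)$.

Comparing second derivatives on $(0,e^\Lambda]$ gives
$$z^{1+\lambda}-1-(1+\lambda)(z-1)\le\lambda(1+\lambda)e^{\lambda\Lambda}\varphi(z)\le\lambda(1+\gamma/3)\varphi(z).$$
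Apply this to $z=w/P_iw$ and multiply over $i$. We obtain $\mathsf EX^{1+\lambda}\le e^{\lambda(1+\gamma/3)t}$, and hence
$$\mathsf E\big[X;\ X>e^{(1+2\gamma/3)t}\big]\le e^{-\gamma^2t/(24\Lambda)}\le\gamma e^{-\Lambda}/8.$$

Let $U=e^{(1+2\gamma/3)t+K\Lambda}$ and
$$T(s)=\min\Big\{U,\ \prod_yw(y)^{s_y}\Big/\prod_iP_iw\Big\}.$$
The target's reports contribute an independent factor of at most $e^{K\Lambda}$, which has mean $1$ under $x$. Therefore $\mathsf ET(A(x))\ge1-\gamma e^{-\Lambda}/8$. On the other hand,
$$e^{(1-\gamma)\epsilon}\,\mathsf ET(A(x'))\le e^{-\gamma\epsilon/2}\le1-\gamma e^{-\Lambda}/4.$$
Now $T=\int_0^UI(T>u)\,du$, and each set $\{T>u\}$ is a halfspace. For one of them the difference in (b) is at least $\gamma e^{-\Lambda}/(8U)\ge e^{-(1+\gamma)t}$. $\square$

## 4 Cheap and flat tilts

For the upper bound we show that an arbitrary test acts on the target almost like a mixture of tilts of cost at most $t$. The mixture is produced by revealing a small random fraction of the background reports.

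Revealing coordinates to remove correlations is the pinning method of Montanari [11] and Raghavendra and Tan [13]. Related decompositions underlie nonlinear large deviations [1, 3, 7], where the test is assumed to have a gradient of low complexity. Here no such assumption is available, and we use the symmetry of shuffling instead.

In Sections 4 and 5 we fix $0<\gamma\le1/4$, write $\bar\epsilon=\bar\epsilon(t)$, and assume
$$t\ge C_0(\Lambda/\gamma)^8e^{12\bar\epsilon}.\tag{4.1}$$
Set
$$\tau=\frac t{2\Lambda},\quad\rho=\frac{\tau}{4e^{\bar\epsilon}},\quad J=\lfloor2\Lambda\rfloor,\quad\theta=\frac{\gamma}{100\Lambda^2e^{2\bar\epsilon}},\quad M=64\Lambda e^{2\bar\epsilon},$$
$$\alpha=\frac{\gamma}{8e^{\bar\epsilon}},\quad N=\frac M\alpha,\quad\zeta=\frac{e^{-\Lambda}}{2N},\quad d=\frac{\gamma^4t}{128\Lambda^2N^2}.$$
For a large absolute constant $C_0$, (4.1) implies
$$\rho\ge1,\qquad e^\Lambda\,2^{-6\theta\tau e^{-\bar\epsilon}}\le\zeta,\qquad\frac{12\Lambda e^{\bar\epsilon}}{\theta d}\le\frac1{2N}.\tag{4.2}$$

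### 4.1 Energy

Write $P_*=P_x$. For $k\in\{*,1,\dots,n\}$, let $V_k(g)$ be the variance of $g$ under $P_k$, and let $\operatorname{Ent}_k(u)=P_ku\cdot D(P_k^u\|P_k)$. Lemma 8.1 gives
$$V_k(\sqrt u)\le\operatorname{Ent}_k(u)\le2\Lambda V_k(\sqrt u).\tag{4.3}$$
Define
$$\mathcal E(u)=\sum_{k=1}^nV_k(\sqrt u),\qquad Q(g)=P_*g^2+\frac1\tau\sum_{k=1}^nV_k(g).$$

The **energy** $\mathcal E$ is a positive combination of terms $(\sqrt{u(y)}-\sqrt{u(y')})^2$. It is therefore convex. For constants $c>0$, $\mathcal E(u+c)$ is nonincreasing in $c$, while $c\,\mathcal E(u+c)$ is nondecreasing. Also $\mathcal E(u)\le\sum_kP_ku\le e^\Lambda P_*u$.

**Lemma 4.1.** *For every $g:\mathcal Y\to\mathbb R$ and every $k$, $P_kg^2\le e^{\bar\epsilon}Q(g)$.*

*Proof.* We may assume that $g$ is not constant. Put $c=\tau^{-1}\sum_{k=1}^nV_k(g)$. The map $z\mapsto\sqrt{z^2+c}$ is $1$-Lipschitz, so (4.3) gives
$$\operatorname{cost}(g^2+c)\le2\Lambda\,\mathcal E(g^2+c)/c\le2\Lambda\tau=t.$$
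Hence $P_k(g^2+c)\le e^{\bar\epsilon}P_*(g^2+c)=e^{\bar\epsilon}Q(g)$. $\square$

**Definition.** Let $w$ be a tilt, $m=P_*w$ and $a>0$. Then $w$ is **$a$-cheap** if $\operatorname{cost}(w+am)\le t$. It is **$a$-flat** if $\mathcal E(w+am)\le\rho am$.

Every tilt is $a$-flat when $a\ge e^\Lambda$. An $a$-flat tilt is $a$-cheap, since (4.3) gives $\operatorname{cost}(w+am)\le2\Lambda\rho\le t$. In the other direction, if $w$ is $a$-cheap, then $P_k(w+am)\le e^{\bar\epsilon}(1+a)m$ for all $k$, and (4.3) gives
$$\mathcal E(w+am)\le e^{\bar\epsilon}(1+a)\,tm.\tag{4.4}$$

### 4.2 Light sets of users

We need the revealed users to carry little of the cost of any tilt. This is a spectral sampling statement, as in Spielman and Srivastava [15]. Write $\operatorname{cost}_B$ for the part of the cost coming from $B\subset\{1,\dots,n\}$.

**Definition.** The set $B$ is **$j$-light** if $\sum_{k\in B}V_k(g)\le6j\theta\tau Q(g)$ for all $g$.

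**Lemma 4.2.** *(a) Let $B$ be $j$-light, and add each other user to it independently with probability at most $\theta$. The result is $(j+1)$-light with probability at least $1-\zeta$.*

*(b) If $B$ is $J$-light and $\operatorname{cost}_{B^c}(w)\le(1-\gamma/2)t$, then $\operatorname{cost}(w)\le t$.*

*Proof.* (a) We use the matrix Chernoff bound [17, Section 5]. It concerns a sum of independent positive semidefinite $\nu\times\nu$ matrices, each of norm at most $r$. If the expected sum has norm at most $\theta$, then the sum has norm at least $6\theta$ with probability at most $\nu2^{-6\theta/r}$.

Choose coordinates in which $\tau Q$ is the identity. The forms $V_1,\dots,V_n$ sum to at most the identity, and by Lemma 4.1 each has norm at most $e^{\bar\epsilon}/\tau$. Since $\nu=|\mathcal Y|\le e^\Lambda$, the claim follows from (4.2).

(b) Suppose that $\operatorname{cost}(w)>t$. By continuity there is $c>0$ such that $u=w+c$ has cost exactly $t$. Then $e^{-\bar\epsilon}\le P_ku/P_*u\le e^{\bar\epsilon}$ for all $k$, so
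$$\tau Q(\sqrt u)=\tau P_*u+\mathcal E(u)\le2e^{\bar\epsilon}t\,P_*u.$$
By (4.3),
$$\operatorname{cost}_B(u)\le\frac{2\Lambda e^{\bar\epsilon}}{P_*u}\cdot6J\theta\tau Q(\sqrt u)\le48\Lambda^2e^{2\bar\epsilon}\theta t<\frac{\gamma t}2.$$
Each $P_k^u$ is a mixture of $P_k^w$ and $P_k$, so $\operatorname{cost}_{B^c}(u)\le\operatorname{cost}_{B^c}(w)$. Adding the two parts gives $\operatorname{cost}(u)<t$, a contradiction. $\square$

## 5 Revealing reports

Put $t_0=(1-3\gamma)t$, and let $\mathbf e_y$ be the count vector of the single report $y$.

**Definition.** A **test** is a positive function $T$ on count vectors with $\max T\le e^{t_0}\min T$. A **state over $B$** is a test together with its tilt
$$w(y)=\mathsf E\,T\Big(\mathbf e_y+\sum_{i\notin B}\mathbf e_{Y_i}\Big).$$

We refer to a state by its tilt, and write $m=P_*w$. For $i\notin B$, conditioning on $Y_i=z$ gives a state $w^{i,z}$ over $B\cup\{i\}$. Its average over $z\sim P_i$ is $w$.

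The test sees only counts, so $w^{i,z}(y)$ is symmetric in $y$ and $z$. This yields the identity on which the proof rests:
$$P_iw^{i,z}=w(z).\tag{5.1}$$

### 5.1 The discrepancy of a state

For $i\notin B$, define two laws on $\mathcal Y$:
$$\mu_i(z)=P_i(z)\,P_*w^{i,z}/m,\qquad\nu_i=P_i^w.$$
Reweight the product law $P_*\otimes\bigotimes_{i\notin B}P_i$ by $T/m$. The new law has density at most $e^{t_0}$, and $\mu_i$ is its $i$-th marginal. Relative entropy with respect to a product law is superadditive (compare [5]), so
$$\sum_{i\notin B}D(\mu_i\|P_i)\le t_0.\tag{5.2}$$

The cost of $w$ involves $\nu_i$ in place of $\mu_i$, so we must show that the two are close. Let $H^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. For $a>0$, put
$$\beta_{i,a}=\frac{P_iw}{P_iw+am},\qquad\sigma_{i,a}=\mu_i+\beta_{i,a}(\nu_i-\mu_i),\qquad\Delta_a=\sum_{i\notin B}H^2(\sigma_{i,a},\mu_i).$$
We call $\Delta_a$ the **discrepancy** of the state.

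**Lemma 5.1.** *Let $B$ be $J$-light and $a/N\le a'\le a$. A state over $B$ with $\Delta_a\le d$ is $a'$-cheap.*

*Proof.* We have $1\le\beta_{i,a'}/\beta_{i,a}\le N$, so Lemma 8.2(a) gives $\Delta_{a'}\le4N^2d=\gamma^4t/(32\Lambda^2)$.

Write $w'=w+a'm$ and $\beta=\beta_{i,a'}$. Then $P_i^{w'}=P_i+\beta(\nu_i-P_i)$. We compare this law with $\kappa_i=P_i+\beta(\mu_i-P_i)$. Apply Lemma 8.2(b) with $\eta=\gamma^2/(8\Lambda)$, and use $H^2\le D$ and (5.2):
$$\sum_{i\notin B}H^2(P_i^{w'},\kappa_i)\le\frac2\eta\Delta_{a'}+4\eta t_0\le\frac{\gamma^2t}{\Lambda}.$$
By convexity and (5.2), $\sum_{i\notin B}D(\kappa_i\|P_i)\le t_0$. Lemma 8.1 and Minkowski's inequality now give
$$\sqrt{\operatorname{cost}_{B^c}(w')}\le\sqrt{t_0}+\gamma\sqrt t\le(1-\gamma/2)\sqrt t.$$
Lemma 4.2(b) completes the proof. $\square$

### 5.2 The entropy gained by revealing a report

A large discrepancy forces the following potential to grow when reports are revealed:
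$$\Psi_a(w)=\operatorname{Ent}_*(w+am)+\frac1\tau\sum_{k=1}^n\operatorname{Ent}_k(w+am).$$
Its total one-step increment is
$$\Gamma_a=\sum_{i\notin B}\Big(\mathsf E_{z\sim P_i}\Psi_a(w^{i,z})-\Psi_a(w)\Big).$$

**Lemma 5.2.** *Every state has $\Gamma_a\ge0$. An $a$-flat state has $\Gamma_a\ge am\,\Delta_a/(4e^{\bar\epsilon})$.*

*Proof.* Fix $i\notin B$. Let $v=w+am$ and $u=w^{i,z}+aP_*w^{i,z}$, so that $\mathsf E_zu=v$. For $k\in\{*,1,\dots,n\}$, put
$$c_k=\sqrt{P_ku/P_kv},\qquad h_k=P_k(\sqrt u-c_k\sqrt v)^2=P_ku\cdot H^2(P_k^u,P_k^v).$$
Expanding the logarithms shows that
$$\mathsf E_z\operatorname{Ent}_k(u)-\operatorname{Ent}_k(v)=\mathsf E_z\big[P_ku\cdot D(P_k^u\|P_k^v)\big]\ge\mathsf E_zh_k.$$
Thus the $i$-th term of $\Gamma_a$ is at least $\mathsf E_zh\ge0$, where $h=h_*+\tau^{-1}\sum_{k=1}^nh_k$.

Now let $w$ be $a$-flat. Put $g=\sqrt u-c_*\sqrt v$ and $\omega=\max_k|c_k-c_*|$. Since $P_kv\ge am$, the triangle inequality in $L^2(P_k)$ and Lemma 4.1 give
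$$(c_k-c_*)^2am\le\big(\sqrt{P_ku}-c_*\sqrt{P_kv}\big)^2\le P_kg^2\le e^{\bar\epsilon}Q(g).$$
Writing $g=(\sqrt u-c_k\sqrt v)+(c_k-c_*)\sqrt v$, we also have $V_k(g)\le2h_k+2\omega^2V_k(\sqrt v)$. By flatness,
$$Q(g)\le2h+\frac{2\omega^2\mathcal E(v)}\tau\le2h+\frac{\omega^2am}{2e^{\bar\epsilon}}.$$
Combining the last two displays gives $\omega^2am\le4e^{\bar\epsilon}h$.

Finally, $P_i(z)c_*^2=\mu_i(z)$, and (5.1) gives
$$P_i(z)c_i^2=P_i(z)\,\frac{w(z)+aP_*w^{i,z}}{P_iw+am}=\sigma_{i,a}(z).$$
Hence $H^2(\sigma_{i,a},\mu_i)=\mathsf E_z(c_i-c_*)^2\le4e^{\bar\epsilon}\,\mathsf E_zh/(am)$. Sum over $i\notin B$. $\square$

### 5.3 Splitting a state

For a random state $w^\circ$ with $\mathsf Ew^\circ=w$, write $m^\circ=P_*w^\circ$. We weight events by this mass, setting $\mathsf P^\circ[F]=\mathsf E[m^\circ I(F)]/m$.

**Lemma 5.3.** *Let $0\le j<J$, $a\ge1$ and $a/N\le a'\le a$. Suppose that every state over a $(j+1)$-light set is $a$-flat. Then every state $w$ over a $j$-light set is the mean of a random state $w^\circ$ with*
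$$\mathsf P^\circ[w^\circ\text{ is not }a\text{-flat}]\le\zeta,\qquad\mathsf P^\circ[w^\circ\text{ is not }a'\text{-cheap}]\le1/N.$$

*Proof.* Let $w$ be a state over $B$. For $0\le r\le\theta$, obtain $B_r$ by adding each other user independently with probability $r$. Let $w_r$ be the state obtained by revealing the added users' reports, and put $m_r=P_*w_r$.

We have $\mathsf E[w_r\mid B_r]=w$. Hence the weighted and unweighted laws of $B_r$ agree. By Lemma 4.2(a), $B_r$ is $(j+1)$-light except with probability $\zeta$, and when it is, $w_r$ is $a$-flat.

Put $F(r)=\mathsf E\Psi_a(w_r)\ge0$. The first term of $\Psi_a(w_r)$ is at most $2\Lambda am_r$. For the second, note that
$$\mathsf E\,\mathcal E(w_r+am_r)\le(\rho a+\zeta e^\Lambda)m\le2\rho am.$$
By (4.3), $F(\theta)\le2\Lambda am+4\Lambda\rho am/\tau\le3\Lambda am$.

The function $F$ is a polynomial in $r$, and differentiating the law of $B_r$ gives
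$$F'(r)=(1-r)^{-1}\,\mathsf E\,\Gamma_a(w_r).$$
By the mean value theorem, some $r\le\theta$ has $\mathsf E\,\Gamma_a(w_r)\le3\Lambda am/\theta$. Take $w^\circ=w_r$. Lemma 5.2, Markov's inequality and (4.2) give
$$\mathsf P^\circ\big[B_r\text{ is }(j+1)\text{-light},\ \Delta_a>d\big]\le\frac{12\Lambda e^{\bar\epsilon}}{\theta d}\le\frac1{2N}.$$
Since $\zeta\le1/(2N)$, the result follows from Lemma 5.1. $\square$

Flatness is a convex condition, so it passes from the pieces of a state back to the state. This lets us halve the parameter $a$ repeatedly.

**Lemma 5.4.** *For $1\le j\le J$, every state over a $j$-light set is $a_j$-flat, where $a_j=2^{j-1}M$.*

*Proof.* We use downward induction on $j$. The case $j=J$ holds because $a_J\ge e^\Lambda$.

Assume the claim for $j+1$, and apply Lemma 5.3 with $a=2a_j$ and $a'=a/M\ge1$. Let $Z=\mathcal E(w^\circ+a_jm^\circ)/m^\circ$.

- If $w^\circ$ is $a'$-cheap, then $a_j\ge a'$ and (4.4) give $Z\le2a'e^{\bar\epsilon}t=\rho a_j/2$.
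- If $w^\circ$ is $a$-flat, then $Z\le2\mathcal E(w^\circ+am^\circ)/m^\circ\le4\rho a_j$.
- In all cases, $Z\le e^\Lambda$.

By convexity of $\mathcal E$,
$$\mathcal E(w+a_jm)\le\mathsf E[m^\circ Z]\le\Big(\frac{\rho a_j}2+\frac{4\rho a_j}N+\zeta e^\Lambda\Big)m\le\rho a_jm.\qquad\square$$

### 5.4 Bounding the privacy ratio

**Proposition 5.1.** *Assume (4.1) and let $K=1$. For every test $T$,*
$$\mathsf ET(A(x))\le e^{(1+\gamma)\epsilon_{x,x'}(t)}\,\mathsf ET(A(x')).$$

*Proof.* Let $w$ be the state over $\emptyset$ defined by $T$. The two expectations are $m$ and $P_{x'}w$. Write $\epsilon_1=\epsilon_{x,x'}(t)$. By Lemma 5.4 we may apply Lemma 5.3 with $j=0$, $a=M$ and $a'=\alpha$.

If $w^\circ$ is $b$-cheap, the definition of $\epsilon_1$ applied to $w^\circ+bm^\circ$ gives
$$m^\circ-e^{\epsilon_1}P_{x'}w^\circ\le(e^{\epsilon_1}-1)\,bm^\circ.$$
We can take $b=\alpha$ except with weighted probability $1/N$. We can take $b=M$ except with weighted probability $\zeta$, and $b=e^\Lambda$ always. Taking expectations,
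$$m-e^{\epsilon_1}P_{x'}w\le(e^{\epsilon_1}-1)\Big(\alpha+\frac MN+\zeta e^\Lambda\Big)m\le3\alpha(e^{\epsilon_1}-1)m\le\frac{3\gamma}8\min(\epsilon_1,1)\,m.$$
The claim follows because $1-z\ge e^{-2z}$ for $0\le z\le1/2$. $\square$

*Proof of Theorem 2.1(a).* Apply Proposition 5.1 with $\gamma/4$ in place of $\gamma$, so that $t_0=(1-3\gamma/4)t$. Change the target's $K$ reports from $P_x$ to $P_{x'}$ one at a time, conditioning on the other $K-1$. A test remains a test under this conditioning. Hence every test satisfies
$$\mathsf ET(A(x))\le e^{(1+\gamma)\epsilon}\,\mathsf ET(A(x')).$$
Take $T=I_S+(e^{t_0}-1)^{-1}$. Since $\epsilon\le K\Lambda$, the resulting additive error is at most $2e^{2K\Lambda-t_0}\le e^{-(1-\gamma)t}$. $\square$

## 6 Bit vectors and K-randomization

For bit vectors we may take $\Lambda=2+\log n+L\log(1/q)$.

When $L=1$, the tilts are $w(y)=e^{\lambda y}$ up to scale. If the background contains $h$ ones, the profile is read off the curve
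$$\frac{P_1w}{P_0w}=\frac{pe^\lambda+q}{qe^\lambda+p},\qquad\operatorname{cost}(w)=hD(P_1^w\|P_1)+(n-h)D(P_0^w\|P_0).$$

For large $L$, the hypothesis on $\bar\epsilon(t)$ can hold with far fewer than $2^L$ users.

**Proposition 6.1.** *Suppose that any two records of $\mathcal D\subset\{0,1\}^L$ are joined within $\mathcal D$ by a path of at most $\ell$ single-bit changes. If each record of $\mathcal D$ occurs at least $h$ times in the background, then*
$$\bar\epsilon(t)\le\Big(\frac pq-\frac qp\Big)\sqrt{\frac{\ell t}{2h}}.$$

*Proof.* For adjacent records $z,z'$, the function $P_{z'}/P_z$ takes the values $p/q$ and $q/p$, and has mean $1$ under $P_z$. Its mean under $P_z^w$ is $P_{z'}w/P_zw$. By Pinsker's inequality,
$$\log\frac{P_{z'}w}{P_zw}\le\Big(\frac pq-\frac qp\Big)\sqrt{D(P_z^w\|P_z)/2}.$$
Along a simple path these relative entropies sum to at most $t/h$. Apply the Cauchy–Schwarz inequality. $\square$

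For example, fix $q$, let $\mathcal D$ consist of the unary codes $1^j0^{L-j}$, and take $t=L^9$ and $h=L^{10}$. Then $n=O(L^{11})$ and $\bar\epsilon(t)=O(1)$. For distinct $x,x'$ differing in bit $j$, one of the tilts $1\pm y_j/L$ shows that $\epsilon_{x,x'}(t)\ge e^{-\Lambda}$ for large $L$. Both parts of Theorem 2.1 therefore apply with $\gamma=O(L^{-1/8})$.

In this example the laws of the two extreme records share a mass of at most $(2\sqrt{pq})^L$. With high probability, no user draws from a component common to all records.

**Remark.** Suppose that every user sends $K$ independent reports, a scheme we call **K-randomization** after the title of [18]. Every cost is then multiplied by $K$. So Theorem 2.1 holds with $\epsilon=K\epsilon_{x,x'}(t/K)$, where the profile is that of the original collection. In its hypotheses, $n$ is replaced by $Kn$ and the profile is evaluated at $t/K$.

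## 7 Large privacy loss

The factor $e^{12\bar\epsilon(t)}$ in Theorem 2.1(a) cannot be replaced by a subexponential one. The reason is that an observer can decode long chains of users exactly, which no cheap tilt can imitate. A similar nonlinear effect makes weakly perturbed lattices rigid [12].

**Proposition 7.1.** *For every $R>1$ there are a randomizer, a background, a pair $(x,x')$ and a number $t\ge\Lambda^Re^{\bar\epsilon(t)/13}$ such that, with $K=1$, the query is not $(R\bar\epsilon(t),1/2)$-private for $(x,x')$.*

*Proof.* Fix an integer $G\ge12R+2$. Let $\ell$ be large and even, and put $k=2^{\ell/2}$ and $t=\sqrt k$. Take vertices $o_0,\dots,o_G$, called hubs. Block $g$ consists of $k$ internally disjoint paths, each with $\ell$ edges, from $o_{g-1}$ to $o_g$. Let $W_g$ be its vertex set, and let $\mathcal Y=\bigcup_gW_g$.

The records are the edges, together with $x$ in block $1$ and $x'$ in block $G$. The background contains each edge once. A record in block $g$ reports as follows.

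- It makes a *local slip* to each vertex of $W_g$ with probability $k^{-3}$.
- It makes a *global slip* to each vertex of $\mathcal Y$ with probability $k^{-G-3}$.
- Otherwise an edge reports a uniformly random endpoint, $x$ reports $o_0$, and $x'$ reports $o_G$.

Thus we may take $\Lambda=O(G\log k)$.

Suppose that $\operatorname{cost}(w)\le t$. Each block contains a path whose edges have total cost at most $k^{-1/2}$. For an edge $i$ of such a path, Pinsker's inequality shows that $w/P_iw=1+O(k^{-1/4})$ at both endpoints. After scaling $w$, all hub values and all these means $P_iw$ lie in $[1/2,2]$.

Local slips then force $\max w\le2k^3$. They also give $P_zw\ge k^{-3}/2$ for every record $z$. Hence $\bar\epsilon(t)\le6\log k+2$, and $t\ge\Lambda^Re^{\bar\epsilon(t)/13}$ for large $k$.

Call a block *faulty* if one of its edges slips locally, or if on one of its paths all edges choose the same direction. Blocks are faulty independently, each with probability at most $(\ell^2+2)/k\le k^{-1/2}$. The probability of any global slip is at most $k^{-G}$.

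On a path without slips, the counts at the interior vertices determine every edge's choice, unless all edges choose the same direction. So there is a function $f_g$ of the interior counts of block $g$ that recovers how many of its edges report $o_{g-1}$. It is correct provided that the block is not faulty, no global slip occurs, and the target does not report an interior vertex of that block.

Let $U_g=\{o_0\}\cup W_1\cup\dots\cup W_{g-1}$, and define
$$N_g=\#\{\text{reports in }U_g\}-(g-1)k\ell-f_g.$$
Under the same provisos, $N_g$ is the indicator that the target reports a vertex of $U_g$.

Let $S=\{N_1=\dots=N_{G-1}=1\}$. Then $\mathsf P[A(x)\in S]\to1$ as $k\to\infty$. Under $x'$, the event $S$ requires a global slip or faults in all of the first $G-1$ blocks. Therefore $\mathsf P[A(x')\in S]\le2k^{-(G-1)/2}$.

It follows that $(\epsilon,1/2)$-privacy fails for $\epsilon=\frac{G-1}2\log k-2$. For large $k$ this exceeds $R\bar\epsilon(t)$. $\square$

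## 8 Entropy and Hellinger distance: properties

This section contains the two comparison lemmas used above. We use the standard inequality $H^2(\mu,\nu)\le D(\mu\|\nu)$. The bound (4.3) is a form of the logarithmic Sobolev inequality in [6].

**Lemma 8.1.** *Let $P$ be one of the laws $P_x$. For any laws $\mu,\nu$ on $\mathcal Y$,*
$$\Big|\sqrt{D(\mu\|P)}-\sqrt{D(\nu\|P)}\Big|\le\sqrt\Lambda\,H(\mu,\nu).$$
*Moreover, (4.3) holds.*

*Proof.* Let $f(r)=\operatorname{sgn}(r-1)\sqrt{\varphi(r^2)}$, so that $\sqrt{D(\mu\|P)}$ is the $L^2(P)$ norm of $f(\sqrt{\mu/P})$. With $z=r^2\ne1$, we have $f'(r)^2=z\log^2z/\varphi(z)$.

For $z<1$ this is at most $2$, because $2\varphi(z)-z\log^2z$ has derivative $-\log^2z$ and vanishes at $1$. For $z>1$ it is at most $2+\log z$, because
$$(2+\log z)\varphi(z)-z\log^2z=(z+1)\log z-2(z-1)\ge0.$$
Thus $f$ is $\sqrt\Lambda$-Lipschitz on $[0,p_{\min}^{-1/2}]$, which proves the first claim.

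Taking $\nu=P$ gives $H^2(P^u,P)\le D(P^u\|P)\le\Lambda H^2(P^u,P)$. Put $\kappa=P\sqrt u/\sqrt{Pu}\in[0,1]$. Then $H^2(P^u,P)=2(1-\kappa)$, while the variance of $\sqrt u$ is $(1-\kappa^2)Pu$. Now (4.3) follows from $1-\kappa^2\le2(1-\kappa)\le2(1-\kappa^2)$. $\square$

**Lemma 8.2.** *Let $P,\mu,\nu$ be positive laws on $\mathcal Y$, and put $\sigma_\beta=\mu+\beta(\nu-\mu)$.*

*(a) If $0<\beta\le\beta'\le1$, then $H(\sigma_{\beta'},\mu)\le2(\beta'/\beta)H(\sigma_\beta,\mu)$.*

*(b) If $0\le\beta\le1$ and $0<\eta\le1/18$, then*
$$H^2\big(P+\beta(\nu-P),\,P+\beta(\mu-P)\big)\le\frac2\eta H^2(\sigma_\beta,\mu)+4\eta H^2(\mu,P).$$

*Proof.* Both inequalities hold coordinate by coordinate. Put
$$\xi=\sqrt{\sigma_\beta}-\sqrt\mu=\frac{\beta(\nu-\mu)}{\sqrt{\sigma_\beta}+\sqrt\mu}.$$

(a) Since $\sigma_\beta$ lies between $\mu$ and $\sigma_{\beta'}$, we have $\sqrt{\sigma_\beta}+\sqrt\mu\le2(\sqrt{\sigma_{\beta'}}+\sqrt\mu)$. Substitute this in the formula for $\xi$.

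(b) Put $\kappa=P+\beta(\mu-P)$ and $b=\beta(\nu-\mu)=\xi(\xi+2\sqrt\mu)$. The term to be bounded is
$$(\sqrt{\kappa+b}-\sqrt\kappa)^2\le\min\{|b|,\,b^2/\kappa\}.$$

Suppose first that $\mu\le4P$, so that $\kappa\ge\mu/4$. If $|\xi|\le\sqrt\mu$, then $b^2/\kappa\le36\xi^2$. Otherwise $|b|\le3\xi^2$.

Suppose next that $\mu>4P$, so that $\mu\le4(\sqrt\mu-\sqrt P)^2$. Then
$$|b|\le(1+1/\eta)\xi^2+\eta\mu\le\frac2\eta\xi^2+4\eta(\sqrt\mu-\sqrt P)^2.\qquad\square$$

## References

[1] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47, 2019.

[2] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[3] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.* 299, 2016.

[4] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

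[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[6] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.

[7] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 2018.

[8] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*, 2019.

[9] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.

[10] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[11] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

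[12] Y. Peres and A. Sly. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490, 2014.

[13] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[14] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

[15] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.

[16] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[18] M. Zhilyaev and D. Zeber. K-Randomization. Manuscript, May 2016.
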